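# On the Preservation of Approximate Opacity of Stochastic Control Systems over Finite and Infinite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the opacity of a stochastic control system can be inferred from that of an abstraction. Liu, Yin, Dimarogonas and Zamani stated that an $(\epsilon,\delta)$ simulation relation turns an opacity probability $\lambda$ over $n$ steps into $(1-\gamma)(\lambda-\gamma)$, where $\gamma=1-(1-\delta)^n$. They left infinite horizons open. We first show that their statement fails without a further condition. Assuming also that abstract transitions can be matched by concrete ones, we then prove the larger bound $\lambda-\min\{\gamma,\delta\bar\tau\}$. Here $\bar\tau\le\infty$ bounds the mean time after which a first disclosure is no longer possible. This bound is optimal, allows $n=\infty$, and covers five notions of opacity.

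Next, we consider initial-state opacity of $L$-Lipschitz systems on compact sets, with additive noise that has a positive Lipschitz density on a cube of radius $r$. If the intruder sees the state with precision $\varepsilon>0$ and $(L-1)\varepsilon<(L+1)r$, we construct finite abstractions whose errors in precision and probability vanish uniformly in the horizon. No stability is assumed. The threshold is exact: when the inequality fails, even approximate infinite-horizon verification is undecidable.

## I. Introduction

An eavesdropper who knows the model of a cyber-physical system may use its outputs to learn something private. Opacity requires that whatever is observed also has an innocent explanation, which we call a *witness*. For systems with metric outputs, Yin, Zamani and Liu [2] allowed the witness to match the observations up to a precision $\varepsilon$. Liu, Yin, Dimarogonas and Zamani [1] extended this idea to general Markov decision processes (gMDPs), asking that a witness exist with probability at least $\lambda$.

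The main theorem of [1] is its Theorem 5.5, with Theorem 5.9 as the current-state version. For a system $\Sigma$ and an abstraction $\hat\Sigma$ linked by an $(\epsilon,\delta)$ simulation relation, it asserts that over $n$ steps

$$\hat\Sigma\text{ is }(\varepsilon,\lambda)\text{-opaque}\ \Longrightarrow\ \Sigma\text{ is }\big(\varepsilon+2\epsilon,(1-\gamma)(\lambda-\gamma)\big)\text{-opaque},\tag{1}$$

where $\gamma=1-(1-\delta)^n\le\lambda$. For $\delta>0$ this guarantee disappears as $n$ grows. Moreover, [1] constructs abstractions only for incrementally stable systems. Its conclusion lists infinite horizons, infinite-step opacity and pre-opacity as open directions.

**Our contribution.**

1. We give a four-state counterexample to (1) (Example 5.2).
2. For relations that also match individual abstract transitions, we replace the probability in (1) by $\lambda-\min\{\gamma,\delta\bar\tau\}$, where $\bar\tau$ is a mean settling time. This holds for all $n\le\infty$ and for initial-state, current-state, $K$-step, infinite-step and pre-opacity (Theorem 5.4). Neither the probability nor the precision can be improved (Theorem 5.5). For initial-state opacity and finite $\hat\Sigma$, the same bound holds under the unchanged relation of [1], provided $\hat\Sigma$ passes a stricter test (Theorem 5.6).
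3. For initial-state opacity of compact Lipschitz systems with nondegenerate additive noise on a cube, we bound $\bar\tau$ under a detectability condition. This yields two-sided abstraction bounds that do not depend on the horizon (Theorem 6.5).
4. When the output is the state, that condition reads $(L-1)\varepsilon<(L+1)r$. For rational piecewise affine systems with uniform noise, approximate infinite-horizon verification of initial-state opacity is decidable exactly in this range (Theorem 6.6).

**Related works.** Lifted relations for gMDPs and the error $1-(1-\delta)^n$ come from [3]. Bian and Abate [4] showed that this error is tight for trace distances, and our extremal example elaborates theirs. Absorbing sets and hitting times were used to control infinite-horizon errors for reachability-type properties in [5], [6]. The term $\delta\bar\tau$ adapts that idea. The new difficulty is that absorption has to be proved for the intruder's set-valued estimate. Forgetting of initial conditions by linear set-valued estimators is studied in [7].

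Our transition-matching condition is borrowed from the non-stochastic relations of [2]; see [8] for pre-opacity. For finite stochastic models, see [9] on decidability, [10] on refinement and [11] on infinite-step opacity. The closest later work that we know is [12], which gives sufficient barrier conditions for initial-state and terminal-time opacity of input-free systems over a fixed finite horizon. Reductions from probabilistic automata were used in systems theory in [13].

**Organization.** Sections II and III give the model and the opacity notions, and Section IV treats finite gMDPs. Section V contains the preservation theorems. Section VI constructs abstractions and locates the threshold. Section VII works out an example, and Section VIII concludes. Proofs are in the Appendix.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the infinity norm and $t_+=\max\{t,0\}$. We set $[0;n]=\{0,\dots,n\}$ and $[0;\infty]=\mathbb N$. Vector inequalities are componentwise. To *clip* a vector to a cube is to project each coordinate onto the corresponding interval. Objects belonging to $\hat\Sigma$ carry a hat. As in [1], $\varepsilon$ is the precision of the intruder and $\epsilon$ is that of a relation.

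### A. General Markov Decision Processes

A gMDP $\Sigma=(X,X_0,X_S,U,T,Y,h)$ consists of:

- Borel subsets $X$, $U$, $Y$ of Euclidean spaces (states, inputs and outputs);
- Borel sets $X_0,X_S\subseteq X$ of initial and secret states;
- a Borel transition kernel $T(\cdot|x,u)$ and a Borel output map $h:X\to Y$.

It is *finite* if $X$ and $U$ are finite. Put

$$\mathrm{Post}(x)=\bigcup_{u\in U}\operatorname{supp}T(\cdot|x,u),\qquad B_\varepsilon(x)=\{x'\in X:\|h(x')-h(x)\|\le\varepsilon\}.$$

A *path* of length $k$ is a sequence $x_0,\dots,x_k$ with $x_0\in X_0$ and $x_{i+1}\in\mathrm{Post}(x_i)$. A *policy* chooses $u_k$ by a Borel kernel from $(x_0,u_0,\dots,x_k)$. Under any policy, all prefixes of the state process are almost surely paths.

We quantify over all policies in both systems, as the value iteration in [1] does. Our lower bounds therefore also cover open-loop inputs, and our negative results use only open-loop inputs.

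Two standard facts are used throughout. First, events defined by the existence of a path are analytic, hence measurable once the $\sigma$-algebras are completed. Second, suppose $(x_k,u_k)$ is adapted to a filtration $(\mathcal F_k)$, and $x_{k+1}$ has conditional law $T(\cdot|x_k,u_k)$ given $\mathcal F_k$. Then the process has the law induced by a policy, namely the conditional law of $u_k$ given $(x_0,u_0,\dots,x_k)$.

## III. Approximate Opacity for gMDPs

A *notion of opacity* assigns to each time $k$ a nonempty set $J_k\subseteq\mathbb N$ of instants to be protected.

| Notion | $J_k$ |
|---|---|
| initial-state | $\{0\}$ |
| current-state | $\{k\}$ |
| $K$-step | $\{(k-K)_+,\dots,k\}$ |
| infinite-step | $[0;k]$ |
| $K$-step (instant) pre-opacity | $\{j:j\ge k+K\}$ |

**Definition 3.1 (Approximate opacity).** An *$(\varepsilon,j)$-witness* for a path $x_0,\dots,x_k$ is a path $x'$ of length $\max\{j,k\}$ such that $x'_j\notin X_S$ and $x'_i\in B_\varepsilon(x_i)$ for all $i\le k$. The path is *$\varepsilon$-secure* if it has such a witness for every $j\in J_k$.

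The *disclosure time* $\theta_\varepsilon$ is the first $k$ at which $x_0,\dots,x_k$ is not $\varepsilon$-secure, and is $\infty$ if there is no such $k$. For $n\le\infty$, let

$$\Lambda_n(\varepsilon)=\inf_{x_0\in X_0,\ \pi}\ \mathbb P^\pi_{x_0}\big(\theta_\varepsilon\notin[0;n]\big).$$

The system is *$(\varepsilon,\lambda)$-opaque* over horizon $n$ if $\Lambda_n(\varepsilon)\ge\lambda$.

For finite $n$, the first two rows of the table give the notions of [1]. Note that $\Lambda_n(\varepsilon)$ is nondecreasing in $\varepsilon$.

**Definition 3.2 (Settling time).** A stopping time $\tau$ of the state process is a *settling time at precision $\varepsilon$* if, for every initial state and policy, almost surely $\theta_\varepsilon\le\tau$ or $\theta_\varepsilon=\infty$. The system *settles in mean time* $\bar\tau\in[1,\infty]$ if some settling time satisfies $\mathbb E\tau\le\bar\tau$ for all initial states and policies.

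Every system settles in mean time $\infty$. A finite $\bar\tau$ does not require the state to converge.

## IV. Verification of Approximate Opacity for Finite gMDPs

In any gMDP, define

$$Z_0=B_\varepsilon(x_0)\cap(X_0\setminus X_S),\qquad Z_{k+1}=\mathrm{Post}(Z_k)\cap B_\varepsilon(x_{k+1}).\tag{2}$$

By induction, $Z_k$ is the set of endpoints of the $(\varepsilon,0)$-witnesses of $x_0,\dots,x_k$. For initial-state opacity, $\theta_\varepsilon$ is therefore the first time at which $Z_k=\emptyset$.

If $\Sigma$ is finite, then $(x_k,Z_k)$ is a finite Markov decision process, a reduced form of the estimator in [1]. The number $1-\Lambda_n(\varepsilon)$ is a maximal reachability probability in it. It is computed by value iteration for finite $n$ and by linear programming for $n=\infty$ [14, Ch. 10].

The other notions also have finite estimators (compare [11]). Run the recursion (2) from $Q_0=B_\varepsilon(x_0)\cap X_0$ to obtain $Q_k$, and from $Q_{j,j}=Q_j\setminus X_S$ to obtain $Q_{j,k}$. A witness for $j\le k$ exists exactly when $Q_{j,k}\ne\emptyset$. It thus suffices to store $Q_k$ together with either the last $K+1$ sets $Q_{j,k}$ or the unordered family of all of them. For pre-opacity, security depends on $Q_k$ alone.

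## V. Witness-Preserving Stochastic Simulation Relations

Let $\Sigma$ and $\hat\Sigma$ have the same output set, and let $R\subseteq X\times\hat X$ be Borel. A *$\delta$-lifting* of two probability measures is a coupling that gives $R$ mass at least $1-\delta$ [3].

### A. The Existing Relation

**Definition 5.1 ([1, Def. 5.2]).** The relation $R$ is an *$(\epsilon,\delta)$-InitSOP relation* if the following hold.

- **(S1)** Each secret initial state of $\Sigma$ is related to a secret initial state of $\hat\Sigma$. Each non-secret initial state of $\hat\Sigma$ is related to a non-secret initial state of $\Sigma$.
- **(S2)** $\|h(x)-\hat h(\hat x)\|\le\epsilon$ for all $(x,\hat x)\in R$.
- **(S3)** For each $(x,\hat x)\in R$ and each $u$, there is $\hat u$ such that $T(\cdot|x,u)$ and $\hat T(\cdot|\hat x,\hat u)$ have a $\delta$-lifting.
- **(S4)** For each $(x,\hat x)\in R$ and each $\hat u$, there is $u$ with the same property.

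The liftings are Borel kernels. We take $\hat u$ in (S3) to be Borel in $(x,\hat x,u)$, which is no restriction when $\hat\Sigma$ is finite.

**Example 5.2 (Implication (1) is false).** Let $0<\delta<1$ and $0\le\epsilon<1/2$. Both systems have one input and the states $A,A',B,B'$. The initial states are $A,B$ and the secret states are $A,A'$. Unprimed states have output $0$. Primed states have output $1$ and are absorbing.

In both systems, $A$ moves to $A'$. In $\Sigma$, the state $B$ is absorbing. In $\hat\Sigma$, it moves to $B'$ with probability $\delta$ and stays in place otherwise.

The identity relation satisfies Definition 5.1. It also satisfies the current-state conditions of [1, Def. 5.7], since no transition changes secrecy. In $\hat\Sigma$, the path $BB'B'\cdots$ is a witness for $AA'A'\cdots$. Hence $\hat\Lambda_n(0)=1$ for both initial-state and current-state opacity, and (1) would give $\Lambda_n(2\epsilon)\ge(1-\delta)^{2n}>0$.

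In $\Sigma$, however, the run from $A$ has no witness at time $1$. So $\Lambda_n(2\epsilon)=0$ for all $n\ge1$ and both notions. $\diamond$

The proof in [1] applies the estimate $(1-\delta)^n$ to one selected witness, whereas that estimate concerns a randomly drawn path. The witness may lie entirely in the mass that a lifting is allowed to ignore.

### B. The Optimal Preservation Bound

**Definition 5.3.** The relation $R$ is an *$(\epsilon,\delta)$ witness-preserving relation* if it satisfies (S2), (S3) and the following conditions.

- **(W1)** Each $x_0\in X_0$ is related to some $\hat x_0\in\hat X_0$. Each $\hat x_0\in\hat X_0$ is related to some $x_0\in X_0$ that is non-secret if $\hat x_0$ is.
- **(W2)** If $(x,\hat x)\in R$, then each $\hat x'\in\widehat{\mathrm{Post}}(\hat x)$ is related to some $x'\in\mathrm{Post}(x)$ that is non-secret if $\hat x'$ is.

For initial-state opacity, (S1) may replace (W1), and the secrecy clause of (W2) may be dropped.

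For $n\le\infty$ and $\bar\tau\le\infty$, put

$$\Gamma=\min\{1-(1-\delta)^n,\ \delta\bar\tau\},$$

with $\Gamma=0$ when $\delta=0$. We can now state the main theorem.

**Theorem 5.4.** Fix a notion of opacity. Suppose that there is an $(\epsilon,\delta)$ witness-preserving relation between $\Sigma$ and $\hat\Sigma$, and that $\Sigma$ settles in mean time $\bar\tau\le\infty$ at precision $\varepsilon+2\epsilon$. Then, for every $n\le\infty$,

$$\Lambda_n(\varepsilon+2\epsilon)\ \ge\ \hat\Lambda_n(\varepsilon)-\Gamma.\tag{3}$$

Even with $\bar\tau=\infty$, the resulting probability $\lambda-\gamma$ exceeds the one in (1) whenever $0<\gamma<\lambda$. With $\bar\tau<\infty$, the loss is at most $\delta\bar\tau$ over every horizon. The next theorem shows that (3) is best possible.

**Theorem 5.5.** Fix a notion of opacity and parameters $1\le n\le\infty$, $\delta\in(0,1)$, $\bar\tau\in[1,\infty]$, $\varepsilon,\epsilon\ge0$ and $\lambda\in[\Gamma,1]$. There are finite gMDPs that satisfy the hypotheses of Theorem 5.4 and

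$$\hat\Lambda_n(\varepsilon)=\lambda,\qquad\Lambda_n(\varepsilon+2\epsilon)=\lambda-\Gamma,\qquad\Lambda_n(\varepsilon')=0\ \text{ for }0\le\varepsilon'<\varepsilon+2\epsilon.$$

### C. Keeping the Relation Unchanged

One can also keep Definition 5.1 and strengthen the test applied to a finite abstraction. Given an abstract path $\hat x_0,\dots,\hat x_k$, define backwards

$$G_k=\hat B_\varepsilon(\hat x_k),\qquad G_i=\Big\{z\in\hat B_\varepsilon(\hat x_i):\max_{\hat u}\hat T(G_{i+1}|z,\hat u)>\delta\Big\}.$$

Call the path *robustly secure* if $G_0$ meets $\hat X_0\setminus\hat X_S$. Let $\hat\Lambda_n^\delta(\varepsilon)$ be the infimum, over secret initial states and policies, of the probability that all prefixes with length in $[0;n]$ are robustly secure. An empty infimum is $1$.

**Theorem 5.6.** Consider initial-state opacity. Let $\hat\Sigma$ be finite, let $R$ be an $(\epsilon,\delta)$-InitSOP relation, and let $\bar\tau$ be as in Theorem 5.4. Then, for every $n\le\infty$,

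$$\Lambda_n(\varepsilon+2\epsilon)\ge\hat\Lambda_n^\delta(\varepsilon)-\Gamma.$$

In particular, (3) holds if all nonzero transition probabilities of $\hat\Sigma$ exceed $\delta$.

Example 5.2 with $\delta\le1/2$ shows that "exceed" cannot be weakened to "are at least".

## VI. Finite Abstractions for gMDPs

We now construct witness-preserving abstractions, and bound $\bar\tau$, for the following class.

**Assumption 6.1.** The sets $X\subset\mathbb R^d$ and $U$ are compact, and $x_{k+1}=f(x_k,u_k)+w_k$, where:

1. $f$ is continuous and $L$-Lipschitz in $x$, with $L\ge1$, and $h$ is $\ell$-Lipschitz;
2. the $w_k$ are i.i.d. with a density $p$ that vanishes outside $W=[-r,r]^d$;
3. on $W$, the density is $p_2$-Lipschitz and satisfies $0<p_0\le p\le p_1$;
4. $f(X,U)+W\subseteq X$.

Under this assumption, $\mathrm{Post}(x)=f(x,U)+W$.

### A. Finite General Markov Decision Processes

Let $0<\eta\le r/(2L)$. Partition $X$ into finitely many Borel cells of diameter at most $\eta$, so that $X_0$ and $X_S$ are unions of cells. Choose a representative in each cell. Let $\hat X$ be the set of representatives and $\Pi:X\to\hat X$ the associated map. Put $\hat X_0=\hat X\cap X_0$, $\hat X_S=\hat X\cap X_S$ and $\hat h=h$.

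Choose a finite $\hat U\subseteq U$ and a Borel map $\Pi_u:U\to\hat U$ with $\|f(x,u)-f(x,\Pi_uu)\|\le\eta$ for all $x,u$. The abstraction $\hat\Sigma$ evolves by

$$\hat x_{k+1}=\Pi\big(f(\hat x_k,\hat u_k)+\tilde w_k\big),\tag{4}$$

where $\tilde w_k$ is $w_k$ clipped to the smaller cube $W'=\{w:\|w\|\le r-L\eta\}$. The clipping removes spurious witnesses.

**Proposition 6.2.** Under Assumption 6.1, $R=\{(x,\Pi x):x\in X\}$ is an $(\ell\eta,C_0\eta)$ witness-preserving relation for every notion of opacity, where

$$C_0=(L+1)\big(p_2(2r)^d+3dp_1(2r)^{d-1}\big).$$

It also satisfies (S4) with $u=\hat u$.

### B. Bounds That Do Not Depend on the Horizon

This subsection concerns initial-state opacity at a precision $\varepsilon>0$.

**Assumption 6.3.** There are $N\in\mathbb N$ and $\rho\ge0$ with the following properties. Any two paths of the same length $k\ge N$ whose outputs stay within $\varepsilon$ end at distance at most $\rho$. Moreover,

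$$(L-1)\rho<(L+1)r,\qquad\ell(\rho-r)<\varepsilon.$$

If $h(x)=x$, one can take $N=0$, $\rho=\varepsilon$ and $\ell=1$. The only remaining requirement is

$$(L-1)\varepsilon<(L+1)r.\tag{5}$$

Hidden coordinates are also allowed. Suppose $x=(y,z)$ and $h(x)=y$, and the $z$-component of $f$ is input-independent and $\mu$-Lipschitz with $\mu\varepsilon+2r<\varepsilon$. The $z$-distance of two output-close paths then obeys $e_{k+1}\le\mu\max\{\varepsilon,e_k\}+2r$. It is at most $\varepsilon$ after boundedly many steps, so (5) again suffices.

Under Assumption 6.3, fix $s\in(0,r/2]$ such that

$$6Ls\le(L+1)r-(L-1)\rho,\qquad\ell(\rho-r+6s)\le\varepsilon,\tag{6}$$

and put

$$M=\lceil(\rho-r)_+/s\rceil+6,\qquad\beta=\big(p_0(2s)^d\big)^M\in(0,1).$$

We say that a witness *merges* at time $k\ge1$ if $\|x_k-a\|\le r-s$ for some $a\in f(Z_{k-1},U)$. In that case $x_k\in Z_k$, and the witness can follow the true state forever. The next lemma shows that, exponentially fast, either a witness merges or all witnesses are lost.

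**Lemma 6.4.** Under Assumptions 6.1 and 6.3, let $\tau$ be the first time at which $Z_k=\emptyset$ or a witness merges. Then $\tau$ is a settling time at precision $\varepsilon$. For all initial states, policies and $j\in\mathbb N$,

$$\mathbb P(\tau>N+jM)\le(1-\beta)^j.$$

Consequently, $\Sigma$ settles in mean time $\bar\tau=N+M/\beta$.

**Theorem 6.5.** Consider initial-state opacity under Assumptions 6.1 and 6.3. There are $C_1,\alpha,\eta_0>0$, computable from $\varepsilon$ and the constants in these assumptions, such that for all $\eta\le\eta_0$ and all $n\le\infty$ the abstraction (4) satisfies

$$\hat\Lambda_n(\varepsilon-2\ell\eta)-C_0\bar\tau\eta\ \le\ \Lambda_n(\varepsilon)\ \le\ \hat\Lambda_n(\varepsilon+2\ell\sqrt\eta)+C_1\eta^\alpha.\tag{7}$$

The left inequality says that the abstraction is sound. The right one says that, up to a small slack, a fine abstraction certifies every level of opacity that the system has.

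### C. Exactness of the Threshold

Let $\mathcal C(L,r)$ consist of the systems, of any dimension, that satisfy Assumption 6.1 and have the following form:

- $h(x)=x$, the set $U$ is finite, and the noise is uniform on $W$;
- each $f(\cdot,u)$ is piecewise affine with rational data;
- $X$, $X_0$ and $X_S$ are finite unions of rational, possibly degenerate, boxes.

**Theorem 6.6.** Fix rational $L\ge1$, $r>0$ and $\varepsilon>0$, and consider systems in $\mathcal C(L,r)$.

1. For initial-state opacity, suppose (5) holds. There is an algorithm that, given $\Sigma$ and rational $\varepsilon'>\varepsilon$ and $\chi>0$, returns $\lambda$ with $\Lambda_\infty(\varepsilon)-\chi\le\lambda\le\Lambda_\infty(\varepsilon')$.
2. For initial-state opacity, suppose (5) fails. No algorithm distinguishes systems with $\Lambda_\infty(\varepsilon)=1$ from systems with $\Lambda_\infty(\varepsilon')=0$ for all $\varepsilon'<\varepsilon+r$. In particular, no algorithm as in part 1 exists.
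3. For current-state, $K$-step and infinite-step opacity, no algorithm distinguishes $\Lambda_\infty(0)=1$ from $\Lambda_\infty(\varepsilon)=0$, whether or not (5) holds.

Part 3 explains why Theorem 6.5 is restricted to initial-state opacity.

**Remark 6.7.** If $f$ has a Lipschitz constant $L<1$, the usual shared-noise construction (compare [2], [3]) handles every notion. Omit the clipping in (4) and put $\Delta=2\eta/(1-L)$. Relate states at distance at most $\Delta$, and declare a representative secret if it is within $\Delta$ of $X_S$. Under the same noise and matched inputs, successors of related states are within $L\Delta+2\eta=\Delta$. The relation is therefore $(\ell\Delta,0)$ witness-preserving, and (3) holds with $\Gamma=0$.

## VII. Case Study

Let $X=[-3,3]$ and $h(x)=x$, with one input and noise uniform on $[-1,1]$. Let $f(x)$ be $2x$ clipped to $[-2,2]$. Take $X_0=\{-1/2,1/2\}$ and $X_S=\{1/2\}$. Both $[1,3]$ and $[-3,-1]$ are invariant, so the system is not incrementally stable. Condition (5) reads $\varepsilon<3$.

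For $\varepsilon\in[1,2]$, initial-state opacity can be computed by hand. From the secret state, $x_1$ is uniform on $[0,2]$. Paths from $-1/2$ reach at most $0$ at time $1$ and at most $1$ at time $2$. Disclosure by time $2$ occurs exactly when $x_1>\varepsilon$ or $x_2>1+\varepsilon$.

Otherwise, either $x_2\le1$ and $x_2\in Z_2$, or $x_2>1$ and $1\in Z_2$. In the second case $f(1)=f(x_2)$, so $x_3\in Z_3$. Hence $\bar\tau=2$ is valid, and integration gives

$$\Lambda_n(\varepsilon)=\frac\varepsilon2-\frac{(2-\varepsilon)^2}{16}-\frac{(\varepsilon-1)(2-\varepsilon)}4,\qquad2\le n\le\infty.$$

In particular, $\Lambda_\infty(3/2)=43/64$.

Here $C_0=9/2$. For $\eta=10^{-3}$, the loss $\Gamma$ in (3) is at most $0.009$ over every horizon. In contrast, the term $\gamma$ in (1) exceeds $43/64$ from $n=248$ onwards. By (7) and the continuity of $\Lambda_\infty$ at $3/2$, the certified value $\hat\Lambda_\infty(3/2-2\eta)-9\eta$ tends to $43/64$ as $\eta\to0$.

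## VIII. Conclusion and Discussions

The preservation theorem of [1] needs an additional condition. With one in place, we obtained the optimal bound over finite and infinite horizons. For initial-state opacity under Assumptions 6.1 and 6.3, we constructed abstractions with horizon-independent errors. When the output is the state, condition (5) is the exact boundary of approximate decidability in $\mathcal C(L,r)$.

Several limitations remain. The constants $\beta$ and $\alpha$ are conservative, and the estimator (2) may be exponentially larger than the abstraction. We have not determined the corresponding boundary for degenerate noise or for an arbitrary fixed output map.

## Appendix

**Proof of Theorem 5.4.** Fix $x_0\in X_0$ and a policy $\pi$. For initial-state opacity we may assume $x_0\in X_S$, since otherwise the path is its own witness. Choose a related $\hat x_0\in\hat X_0$.

Construct a joint process as follows. At each step, draw $u_k$ from $\pi$ using the concrete history. If $(x_k,\hat x_k)\in R$, use the input and lifting from (S3). Otherwise use a fixed abstract input and independent transitions. The concrete marginal is the process under $\pi$. By Section II, the abstract marginal is induced by some policy.

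Let $\sigma\ge1$ be the first time at which the pair is outside $R$. Given the joint history up to time $k$, on the event $\{\sigma>k\}$, the probability that $\sigma=k+1$ is at most $\delta$. Therefore

$$\mathbb P(\sigma\in[0;n])\le1-(1-\delta)^n.\tag{8}$$

Let $\tau$ be a settling time with $\mathbb E\tau\le\bar\tau$. The event $\{\tau>k\}$ is determined at time $k$, so

$$\mathbb P(\sigma\le\tau,\ \sigma<\infty)=\sum_{k\ge0}\mathbb P(\sigma=k+1,\ \tau>k)\le\sum_{k\ge0}\delta\,\mathbb P(\tau>k)\le\delta\bar\tau.\tag{9}$$

If $\delta=0$, both probabilities are zero.

We claim that if $k<\sigma$ and $\hat x_0,\dots,\hat x_k$ is $\varepsilon$-secure, then $x_0,\dots,x_k$ is $(\varepsilon+2\epsilon)$-secure. Take $j\in J_k$ and an abstract $(\varepsilon,j)$-witness $\hat x'$. Apply (W1) or (S1), and then (W2) repeatedly. This gives a concrete path $x'$ with $(x'_i,\hat x'_i)\in R$ for all $i$ and with $x'_j\notin X_S$. By (S2), for $i\le k$,

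$$\|h(x'_i)-h(x_i)\|\le\epsilon+\|\hat h(\hat x'_i)-\hat h(\hat x_i)\|+\epsilon\le\varepsilon+2\epsilon.\tag{10}$$

This proves the claim.

Now suppose $\theta:=\theta_{\varepsilon+2\epsilon}\in[0;n]$. If $\theta<\sigma$, the claim gives $\hat\theta_\varepsilon\in[0;n]$, an event of probability at most $1-\hat\Lambda_n(\varepsilon)$. If $\sigma\le\theta$, then $\sigma\in[0;n]$ and, almost surely, $\sigma\le\tau$. By (8) and (9), this has probability at most $\Gamma$. Adding the two bounds proves (3). $\blacksquare$

**Proof of Theorem 5.5.** We have $1\le\Gamma/\delta\le\sum_{k<n}(1-\delta)^k$. So there is $q\in[0,1-\delta]$ with $\sum_{k<n}q^k=\Gamma/\delta$. Since $\lambda\ge\Gamma$, there is $\phi\in[0,1]$ with $\phi(1-\Gamma)=1-\lambda$.

Both systems have states $a_k$ for $0\le k<n$ and absorbing states $b,c,e$. If $n=\infty$, all $a_k$ are one and the same state. Put $q_k=q$, except that $q_{n-1}=0$ when $n$ is finite. The initial states are $a_0$ and $e$, and only $e$ is non-secret.

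Under input 1, the state $a_k$ moves:

- to $a_{k+1}$ with probability $q_k$;
- to $b$ with probability $\phi(1-\delta-q_k)$ in $\hat\Sigma$, and with this probability plus $\delta$ in $\Sigma$;
- to $c$ otherwise.

Under input 2, it moves to $c$. The outputs are as follows.

| | $a_k$ and $c$ | $e$ | $b$ |
|---|---|---|---|
| $\hat h$ | $0$ | $\varepsilon$ | $-\epsilon-1$ |
| $h$ | $-\epsilon$ | $\varepsilon+\epsilon$ | $-\epsilon-1$ |

Corresponding kernels are within $\delta$ in total variation, and every abstract successor is a concrete successor. So the identity relation is $(\epsilon,\delta)$ witness-preserving.

The only possible witness is the constant path at $e$. At precision $\varepsilon$ in $\hat\Sigma$ and $\varepsilon+2\epsilon$ in $\Sigma$, disclosure therefore occurs exactly on entering $b$. At any smaller precision, $\Sigma$ discloses from $a_0$ at time $0$.

The first time outside $\{a_k\}$ is a settling time. Using input 1 throughout maximizes both its mean and the probability of entering $b$. That mean is $\Gamma/\delta\le\bar\tau$. Since $\sum_{k<n}q^k(1-q_k)=1$, the probability of entering $b$ within the horizon is $\phi(1-\Gamma)=1-\lambda$ in $\hat\Sigma$, and $1-\lambda+\Gamma$ in $\Sigma$. $\blacksquare$

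**Proof of Theorem 5.6.** Use the joint process from the proof of Theorem 5.4, choosing $\hat x_0$ secret by (S1). It suffices to prove the claim there with "robustly secure" in place of "$\varepsilon$-secure".

Choose $\hat x'_0\in G_0\cap(\hat X_0\setminus\hat X_S)$ and, by (S1), a related non-secret initial state $x'_0$. Suppose $i<k$, $(x'_i,\hat x'_i)\in R$ and $\hat x'_i\in G_i$. Pick $\hat u$ with $\hat T(G_{i+1}|\hat x'_i,\hat u)>\delta$, and take $u$ and a lifting from (S4).

The set $\operatorname{supp}T(\cdot|x'_i,u)\times G_{i+1}$ has mass greater than $\delta$ under this lifting, so it meets $R$. Choose $(x'_{i+1},\hat x'_{i+1})$ in the intersection. The resulting concrete path satisfies (10), as required.

If all nonzero transition probabilities exceed $\delta$, the condition defining $G_i$ says that $z$ has a successor in $G_{i+1}$. Robust security is then ordinary security. $\blacksquare$

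**Proof of Proposition 6.2.** Conditions (S2) and (W1) are immediate. The secrecy clauses hold because $X_S$ is a union of cells.

Let $\hat x=\Pi x$ and $\hat x'\in\widehat{\mathrm{Post}}(\hat x)$. The cell of $\hat x'$ contains a point $x'=f(\hat x,\hat u)+w'$ with $w'\in W'$. Then $\|x'-f(x,\hat u)\|\le L\eta+(r-L\eta)=r$, so $x'\in\mathrm{Post}(x)$. This proves (W2).

For any vector $v$, the total variation distance between the laws of $w$ and $w+v$ is

$$\int\big(p(w)-p(w-v)\big)_+\,dw\le\big(p_2(2r)^d+dp_1(2r)^{d-1}\big)\|v\|.$$

The two terms come from $W\cap(W+v)$ and $W\setminus(W+v)$. In addition, $\mathbb P(\tilde w\ne w)\le2dp_1(2r)^{d-1}L\eta$.

If $\hat u=\Pi_uu$ or $u=\hat u$, then $\|f(x,u)-f(\hat x,\hat u)\|\le(L+1)\eta$. The law of the next concrete cell is thus within $C_0\eta$ of $\hat T(\cdot|\hat x,\hat u)$. Couple these two finite distributions maximally, and then draw the concrete state conditionally on its cell. This is a Borel $C_0\eta$-lifting, which proves (S3) and (S4). $\blacksquare$

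**Proof of Lemma 6.4.** If a witness merges at time $k$, then (2) gives $x_i\in Z_i$ for all $i\ge k$, and so $\theta_\varepsilon=\infty$. If $Z_k=\emptyset$, then $\theta_\varepsilon\le k$. Hence $\tau$ is a settling time.

Condition on the history up to a time $k\ge N$, including $u_k$, and put $c=f(x_k,u_k)$. Call time $k$ *$D$-close* if some $a\in f(Z_k,U)$ satisfies $\|a-c\|\le D$. Let $D_0=\rho+r+s$. In each of the following cases we specify a cube of side $2s$ inside $W$. The noise $w_k$ falls in it with conditional probability at least $p_0(2s)^d$.

*Case 1: time $k$ is not $D_0$-close.* If $\|w_k\|\le s$, every point of $f(Z_k,U)+W$ is at distance greater than $\rho$ from $x_{k+1}$. Assumption 6.3 then gives $Z_{k+1}=\emptyset$.

*Case 2: time $k$ is $D$-close with $D\le2r-4s$.* Put $v=(a-c)/2$, so that $\|v\|\le r-2s$. If $\|w_k-v\|\le s$, then $\|x_{k+1}-a\|=\|w_k-2v\|\le r-s$. A witness merges at time $k+1$.

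*Case 3: time $k$ is $D$-close with $2r-4s<D\le D_0$.* Let $v$ be $(a-c)/2$ clipped to the cube of radius $r-s$. Working coordinatewise,

$$\|a-c-2v\|\le(D-2r+2s)_+\le D-2r+4s.$$

If $\|w_k-v\|\le s$, the point $x'=a-v\in\mathrm{Post}(Z_k)$ satisfies

$$\|x'-x_{k+1}\|\le D-2r+5s\le\rho-r+6s.$$

The second inequality in (6) gives $x'\in Z_{k+1}$. Whatever $u_{k+1}$ is, we have $\|f(x',u_{k+1})-f(x_{k+1},u_{k+1})\|\le L(D-2r+5s)$. Using $D\le D_0$ and the first inequality in (6),

$$L(D-2r+5s)-(D-s)\le(L-1)\rho-(L+1)r+6Ls\le0.$$

So time $k+1$ is $(D-s)$-close.

By the choice of $M$, we have $D_0-(M-1)s\le2r-4s$. From any history, therefore, either Case 1 applies, or at most $M-1$ successes in Case 3 lead to Case 2. Given any history with $\tau>k\ge N$, the probability that $\tau\le k+M$ is thus at least $\beta$. Iterating gives the tail bound, and summing it gives $\mathbb E\tau\le N+M/\beta$. $\blacksquare$

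**Proof of Theorem 6.5.** Choose $\eta_0\le\min\{1,s^2,r/(2L)\}$ with $2\ell\eta_0\le\varepsilon$. The left inequality follows from Theorem 5.4, Proposition 6.2 and Lemma 6.4.

For the right inequality, put $\kappa=2L+2$ and $\varepsilon^+=\varepsilon+2\ell\sqrt\eta$. Let $m$ be the largest integer with $\kappa^m\eta\le\sqrt\eta$.

*Step 1: tracking a concrete path.* Let $x'_{i+1}=f(x'_i,u'_i)+w'_i$ be a path, and put $\hat x'_0=\Pi x'_0$. Given $\hat x'_i$, let $\tilde w'_i$ be $w'_i$ clipped to $W'$. The point $f(\hat x'_i,\Pi_uu'_i)+\tilde w'_i$ lies in the support of the random vector $f(\hat x'_i,\Pi_uu'_i)+\tilde w$. There are finitely many cells, so this point lies in the closure of a cell of positive probability. Let $\hat x'_{i+1}$ be the representative of that cell.

This defines an abstract path. The errors $e_i=\|\hat x'_i-x'_i\|$ satisfy $e_0\le\eta$ and, by induction,

$$e_{i+1}\le Le_i+(L+2)\eta\le\kappa^{i+1}\eta.\tag{11}$$

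Hence $e_i\le\sqrt\eta$ for $i\le m$. For $k\le m$, an $(\varepsilon,0)$-witness of $x_0,\dots,x_k$ therefore yields an $(\varepsilon^+,0)$-witness of $\Pi x_0,\dots,\Pi x_k$.

*Step 2: coupling.* Fix $\hat x_0\in\hat X_0$ and an abstract policy. Run $\Sigma$ from $x_0=\hat x_0$ with $u_k=\hat u_k$. Use the lifting from Proposition 6.2 when the states are related, and independent transitions otherwise. The concrete marginal is induced by a policy.

The first time $\sigma$ with $\hat x_\sigma\ne\Pi x_\sigma$ satisfies $\mathbb P(\sigma\le m)\le C_0\eta m$. Almost surely, each $x_k$ with $k\ge1$ lies in a cell of positive volume.

*Step 3: transferring security.* Let $\tau$ be as in Lemma 6.4. Suppose $\sigma>m$, $\tau\le m$ and $\theta_\varepsilon\notin[0;n]$. We show that $\hat\theta_{\varepsilon^+}\notin[0;n]$.

If $Z_\tau=\emptyset$, then $n<m$ and $Z_n\ne\emptyset$, so Step 1 applies directly.

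Otherwise a witness merges at $k=\tau$. There are then a witness $x'_0,\dots,x'_{k-1}$ and an input $u'$ with $\|x_k-f(x'_{k-1},u')\|\le r-s$. Track this witness as in Step 1. By (11) and $\kappa^k\eta\le\sqrt\eta\le s$, every point $y$ in the cell of $x_k$ satisfies

$$\|y-f(\hat x'_{k-1},\Pi_uu')\|\le r-s+Le_{k-1}+2\eta\le r-L\eta.$$

This cell has positive volume, and the law of $\tilde w$ dominates $p_0$ times Lebesgue measure on $W'$. Hence $\hat x_k\in\widehat{\mathrm{Post}}(\hat x'_{k-1})$. The sequence $\hat x'_0,\dots,\hat x'_{k-1},\hat x_k,\hat x_{k+1},\dots$ then supplies an abstract witness at every time.

*Step 4: the estimate.* Steps 2 and 3 and Lemma 6.4 give

$$\mathbb P(\hat\theta_{\varepsilon^+}\notin[0;n])\ge\Lambda_n(\varepsilon)-C_0\eta m-(1-\beta)^{(m-N)/M-1}.$$

Since $m=\lfloor\log(1/\eta)/(2\log\kappa)\rfloor$, the two error terms total at most $C_1\eta^\alpha$ for a computable $C_1$ and

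$$\alpha=\min\Big\{\frac12,\ \frac{-\log(1-\beta)}{2M\log\kappa}\Big\}.$$

Taking the infimum over abstract initial states and policies completes the proof. $\blacksquare$

**Proof of Theorem 6.6.** *Part 1.* By monotonicity, we may decrease $\varepsilon'$ so that it also satisfies (5). Let $\varepsilon''=(\varepsilon+\varepsilon')/2$. Apply the right inequality of (7) at $\varepsilon$ and the left one at $\varepsilon'$. We can then compute a rational $\eta$ for which

$$\Lambda_\infty(\varepsilon)-\chi/2\le\hat\Lambda_\infty(\varepsilon'')\le\Lambda_\infty(\varepsilon')+\chi/2.$$

Use products of rational intervals as cells, with rational representatives. The probabilities in (4) are then rational and computable. Compute $\hat\Lambda_\infty(\varepsilon'')$ as in Section IV and return $(\hat\Lambda_\infty(\varepsilon'')-\chi/2)_+$.

For parts 2 and 3 we use a theorem of Condon and Lipton [15]; see also [16] and [17, Thms. 1 and 7]. An instance consists of rational row-stochastic matrices $P_1,P_2$ and a $0$–$1$ vector $b$. The *value* of a word $a_0\cdots a_{t-1}$ over $\{1,2\}$ is the first entry of $P_{a_{t-1}}\cdots P_{a_0}b$. The theorem states that no algorithm distinguishes instances in which all words have value at most $1/2$ from instances in which some word has value above $3/4$.

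After rescaling the state, we may assume $r=1$.

*Part 2.* Since (5) fails, $\varepsilon>1$ and $L_0:=(\varepsilon+1)/(\varepsilon-1)\in(1,L]$. Put $c=\varepsilon-1$, and let $[z]$ denote $z$ with each coordinate clipped to $[0,c]$. Define

$$g(\xi)=\min\{L_0(|\xi|-1)_+,\ \varepsilon+1\}.$$

Thus $g(\xi)=0$ for $|\xi|\le1$, and $g(\xi)=\varepsilon+1$ for $|\xi|\ge\varepsilon$.

The state is $(\xi,z,y,v)$, where $z$ has the dimension of $b$ and the other components are scalar. For an input $(a,\omega)\in\{1,2\}\times\{-1,1\}$, set

$$\begin{aligned}
f_\xi&=\omega\,g(\xi),\\
f_{z_i}&=\min\{g(\xi),\ 1+(P_a[z])_i\},\\
f_y&=\min\big\{g(\xi),\ 1+\max\{0,\ L_0y,\ [z]_1-c/2\}\big\},\\
f_v&=(\varepsilon+3)a.
\end{aligned}$$

Let $X$ be the cube of radius $2\varepsilon+7$. The initial states are $0$, which is the only secret state, and $(\varepsilon,cb,0,0)$. Every component of $f$ is piecewise affine and $L_0$-Lipschitz, so the system belongs to $\mathcal C(L,1)$.

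Along a path from $0$, we always have $g(\xi_k)=0$. For $k\ge1$, the coordinates $\xi_k,z_k,y_k$ are therefore pure noise and lie in $[-1,1]$.

Along a path from the non-secret initial state, induction gives $|\xi'_k|\ge\varepsilon$ and $g(\xi'_k)=\varepsilon+1$. Consequently

$$z'_{k+1}\ge P_{a'_k}[z'_k],\qquad y'_{k+1}\ge\min\big\{\varepsilon,\ \max\{0,\ L_0y'_k,\ [z'_k]_1-c/2\}\big\},\tag{12}$$

with equality when the corresponding noise coordinates equal $-1$.

Suppose all words have value at most $1/2$. Given a path from $0$, build a witness with the same letters $a_k$, the same $v$-noise, and noise $-1$ in $z$ and $y$. Choose its sign input and its $\xi$-noise so that $\xi'_{k+1}=\pm\varepsilon$ and $\xi'_{k+1}\xi_{k+1}\ge0$. Then $z'_k=cP_{a_{k-1}}\cdots P_{a_0}b$ has entries in $[0,c]$, and $y'_k=0$. The distances in $\xi$, $z$, $y$ and $v$ are at most $\varepsilon$, $c+1=\varepsilon$, $1$ and $0$, respectively. Hence $\Lambda_\infty(\varepsilon)=1$.

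Suppose instead that a word of length $t$ has value above $3/4$. Apply it from $0$, followed by any fixed inputs, and let $\varepsilon'<\varepsilon+1$. A witness must use the same letters, because a different letter gives $|v'-v|\ge\varepsilon+1$.

By (12) and monotonicity, every witness of length greater than $t$ has $[z'_t]_1>3c/4$. It then has $y'_{t+1+j}\ge\min\{\varepsilon,L_0^jc/4\}$ for as long as it continues. So there is $k_0$ such that every witness of length $k\ge k_0$ has $y'_k\ge\varepsilon$.

The true coordinates $y_k$ are independent and uniform on $[-1,1]$, and $\varepsilon-\varepsilon'>-1$. Almost surely, therefore, $y_k<\varepsilon-\varepsilon'$ for some $k\ge k_0$. No witness exists at that time, so $\Lambda_\infty(\varepsilon')=0$.

*Part 3.* Put $c=8\varepsilon$, and again let $[z]$ denote clipping to $[0,c]$. Let $X$ consist of the vectors $z$ with coordinates in $[-2,c]$. Take $X_0=\{cb\}$ and $X_S=\{z\in X:z_1\ge5c/8\}$. With $\mathbf 1$ the all-ones vector, define

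$$f(z,0)=cb-\mathbf 1,\qquad f(z,a)=P_a[z]-\mathbf 1\quad(a=1,2).$$

These maps are $1$-Lipschitz, so the system belongs to $\mathcal C(L,1)$. By induction, every path satisfies $z\le cP_{a_{t-1}}\cdots P_{a_0}b$, where $a_0\cdots a_{t-1}$ is the word applied since the start or since the last input $0$.

If all values are at most $1/2$, no path visits $X_S$. Every path is then its own witness, and $\Lambda_\infty(0)=1$.

Otherwise, repeat forever a round consisting of input $0$ followed by a word of value above $3/4$. If all noise vectors in a round equal $\mathbf 1$, the round ends with $z_1>3c/4$. By continuity, this outcome has positive probability. The rounds are independent and identically distributed, so it almost surely occurs at some time $k$. Every state within $\varepsilon=c/8$ of the true state is then secret. Since $k\in J_k$ for the three notions in question, $\Lambda_\infty(\varepsilon)=0$. $\blacksquare$

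## References

[1] S. Liu, X. Yin, D. V. Dimarogonas and M. Zamani, "On approximate opacity of stochastic control systems," arXiv:2401.01972. Statement numbers refer to the arXiv version.

[2] X. Yin, M. Zamani and S. Liu, "On approximate opacity of cyber-physical systems," *IEEE Trans. Autom. Control*, 2021; arXiv:1902.09411.

[3] S. Haesaert, S. Soudjani and A. Abate, "Verification of general Markov decision processes by approximate similarity relations and policy refinement," *SIAM J. Control Optim.*, 2017; arXiv:1605.09557.

[4] G. Bian and A. Abate, "On the relationship between bisimulation and trace equivalence in an approximate probabilistic context," *FoSSaCS*, 2017; arXiv:1701.04547.

[5] I. Tkachev and A. Abate, "On infinite-horizon probabilistic properties and stochastic bisimulation functions," *CDC-ECC*, 2011.

[6] S. Haesaert and S. Soudjani, "Robust dynamic programming for temporal logic control of stochastic systems," arXiv:1811.11445.

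[7] Y. Cong, X. Wang and X. Zhou, "Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective," arXiv:2203.13966.

[8] J. Hou, S. Liu, X. Yin and M. Zamani, "Abstraction-based verification of approximate pre-opacity for control systems," arXiv:2211.04098.

[9] B. Bérard, K. Chatterjee and N. Sznajder, "Probabilistic opacity for Markov decision processes," *Inform. Process. Lett.*, vol. 115, pp. 52–59, 2015.

[10] B. Bérard, O. Kouchnarenko, J. Mullins and M. Sassolas, "Probabilistic opacity in refinement-based modeling," arXiv:1510.04316.

[11] X. Yin, Z. Li, W. Wang and S. Li, "Infinite-step opacity and K-step opacity of stochastic discrete-event systems," *Automatica*, 2019.

[12] B. Cui, J. Zhao, Y. Chen, A. Abate, M. Kwiatkowska and X. Yin, "Certificates synthesis for a class of observational properties in stochastic systems: A unified approach," arXiv:2604.04067.

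[13] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.*, 2000.

[14] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[15] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," *FOCS*, 1989.

[16] O. Madani, S. Hanks and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, 2003.

[17] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035.
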